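# Global Linear Convergence of Cyclic Decomposition Methods on Polyhedra

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclic coordinate descent converges linearly on a box when the objective is smooth, convex, and grows quadratically. Coupled constraints, such as the equality that the bias term adds to the SVM dual, force updates along other lines or subspaces. The known theorem then fails: on one strongly convex problem in six variables, no fixed number of sweeps over all pairs of variables halves the optimality gap from every starting point.

We prove that the errors nevertheless obey a geometric bound from the first sweep. This holds for all objectives of the above kind, on every polyhedron whose cones of feasible directions are generated within the chosen subspaces. Without that condition, the method stops at a non-optimal point for some objective. For updates along lines, the geometric constants in the rate depend only on the lines, not on the polyhedron. For an SVM with bias, $l$ instances, and a positive definite kernel matrix of condition number $\kappa$, the bound is halved every $O(l^3\kappa^2+l^4\kappa)$ sweeps over all pairs, with no nondegeneracy assumption.

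**Keywords:** decomposition methods, linear convergence, coupled constraints, sequential minimal optimization

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X} f(x),\qquad \mathcal X=\{x\in\mathbb R^l \mid Ax\le \xi\}, \tag{1}$$

where $f$ is smooth and convex and grows quadratically away from the solution set. The main instance is

$$f(x)=g(Ex)+b^\top x \tag{2}$$

with $g$ smooth and strongly convex. For example, take instances $z_i$ with labels $y_i=\pm1$. In the variables $x_i=y_i\alpha_i$, the dual of the standard SVM is

$$\min_x\ \tfrac12\Big\|\sum_i x_iz_i\Big\|^2-\sum_i y_ix_i\quad\text{subject to}\quad \sum_i x_i=0,\quad 0\le y_ix_i\le C. \tag{3}$$

Wang and Lin (2014) proved a global error bound for (2) on the sublevel sets of any polyhedron. They deduced that every feasible descent method, in the sense of Luo and Tseng (1993), contracts the optimality gap at every iteration. Their cyclic methods, however, are defined only on boxes, and they drop the bias term, which is the source of the equality in (3).

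On a general polyhedron, the counterpart of cyclic coordinate descent minimizes in turn along subspaces $V_1,\dots,V_p$. For (3) these are the lines spanned by $e_i-e_j$, which gives sequential minimal optimization (SMO; Platt, 1998) in a cyclic order. We ask when such methods converge linearly.

There is an obstacle that coordinate descent on a box does not meet. A direction may be feasible and very profitable at the start of a sweep, yet be blocked by cheap updates before its turn comes. This can happen in arbitrarily many consecutive sweeps. Hence a sweep need not be a feasible descent step, and the optimality gap cannot serve as the measure of progress.

We obtain the following results for smooth convex objectives with quadratic growth.

1. The method converges globally and R-linearly whenever every cone of feasible directions of $\mathcal X$ is generated within the subspaces. If $\mathcal X$ has a vertex, this means that each edge is parallel to some $V_j$. The condition is necessary even for convergence to the optimum on all such objectives.
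2. For updates along lines, the rate is determined by the lines, the sweep length, and the usual smoothness, growth, and step constants. Distances to bounds and complementarity margins play no further role.
3. For updates of pairs of variables, the geometric constants are polynomial in $l$. This holds for (3) and for all submodular base polytopes.

The main idea is that the method does not respond to the size of a large reduced cost, since it just moves until it is blocked. We can therefore shrink the large reduced costs to the scale of the current error and obtain a second objective that the same iterates decrease. Repeating this at each scale gives the rate.

Earlier rates under coupled constraints mostly use greedy selection (Tseng and Yun, 2009; Beck, 2014) or independent random selection (Necoara and Patrascu, 2014; She and Schmidt, 2017). Both avoid the obstacle, because a good direction is taken at once, surely or with positive probability. For pairs in a prescribed order, Lucidi et al. (2007) proved asymptotic convergence.

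The almost cyclic method of Cristofari (2019) pairs each variable with a reference variable chosen by its distance to the bounds. Linear convergence of a safeguarded version under quadratic growth was obtained recently (arXiv:2612.43460). Gladin and Ibodova (2026) sharpened the rate of Wang and Lin on boxes and listed coupled constraints as an open direction. Rates for Schwarz methods (Badea, 2006) assume a splitting whose pieces remain feasible during the sweep, which excludes the obstacle by hypothesis. To our knowledge, no global linear rate was known for cyclic sweeps over all pairs in (3).

Several of our tools have earlier sources. Generating the feasible cones is a standard requirement in pattern search (Lewis and Torczon, 2000). Replacing a cost vector by a smaller one with the same signs on test directions is the idea of Frank and Tardos (1987), although we do so only in the analysis. Section 4 uses the decomposition of polyhedra into finitely many types (McMullen, 1973).

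Section 2 states the theorems, and Section 3 gives applications and counterexamples. Sections 4 and 5 contain the main proofs, and Section 6 concludes. Standard facts are collected in Appendix A.

## 2. Main Results

Norms are Euclidean unless marked otherwise. Let $\mathcal X^*$ and $f^*$ be the solution set and optimal value of (1), let $\bar x$ be the point of $\mathcal X^*$ nearest to $x$, and let $x^0\in\mathcal X$ be the starting point.

**Assumption 2.1** *The function $f$ is convex on $\mathbb R^l$ with $\rho$-Lipschitz gradient, and $\mathcal X^*\neq\emptyset$. There are $\mu>0$ and $M>0$ such that $f(x^0)-f^*\le M$ and*

$$f(x)-f^*\ge\frac\mu2\|x-\bar x\|^2\quad\text{for all }x\in\mathcal X\text{ with }f(x)-f^*\le M .$$

This covers smooth strongly convex functions. It also covers (2) whenever a solution exists (Lemma A.2).

For $x\in\mathcal X$, the cone of feasible directions is $T(x)=\{v\mid x+\tau v\in\mathcal X\text{ for some }\tau>0\}$.

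**Assumption 2.2** *The subspaces $V_1,\dots,V_p$ satisfy $T(x)=\sum_j\,(T(x)\cap V_j)$ for all $x\in\mathcal X$.*

If $\mathcal X$ has a vertex, this holds exactly when every edge direction lies in some $V_j$ (Lemma A.3).

**Definition 2.3 (Steps)** *Fix $\beta\ge0$ and $\gamma>0$. A step along a subspace $V$ takes $u\in\mathcal X$ to $u^+\in(u+V)\cap\mathcal X$ and is of one of two kinds.*

*A **line step** has $\dim V=1$ and satisfies*

$$\nabla f(u^+)^\top d\ge-\beta\|u^+-u\|\quad\text{for all unit vectors } d\in T(u^+)\cap V, \tag{4}$$

$$f(u)-f(u^+)\ge\gamma\|u^+-u\|^2. \tag{5}$$

*A **block step** minimizes $f+\psi$ over $(u+V)\cap\mathcal X$. The function $\psi$ may change from step to step. It is nonnegative on $\mathbb R^l$, vanishes at $u$, has a $\beta$-Lipschitz gradient, and makes $f+\psi$ strongly convex on $u+V$ with modulus $2\gamma$.*

Block steps also satisfy (4) and (5), because $\nabla\psi(u)=0$. They include proximal steps, projected gradient steps of step size $1/\rho$ within $u+V$, and exact minimization when $f$ is strongly convex along $V$. Line steps include every feasible descent step for the problem restricted to the line.

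**Definition 2.4 (Cyclic Decomposition Methods)** *Each iterate $x^{r+1}$ is obtained from $x^r$ by a **sweep**: at most $m$ steps along subspaces from $V_1,\dots,V_p$, using each at least once. The order may differ between sweeps.*

To state the rate, fix a finite set $\mathcal D=-\mathcal D$ of unit vectors in $\bigcup_jV_j$ that contains generators of every cone $\{v\in V_j\mid A_Iv\le0\}$, where $A_I$ is any set of rows of $A$. If the $V_j$ are lines, $\mathcal D$ consists of their unit vectors. In general it depends on $A$ and the $V_j$, but not on $\xi$ or $f$.

A vector $a$ is a **truncation** of $c$ at level $\eta>0$ if

$$a^\top d\ge\min(c^\top d,\eta)\quad\text{for all }d\in\mathcal D. \tag{6}$$

Since $\mathcal D=-\mathcal D$, an equivalent condition is

$$a^\top d\le\max(c^\top d,-\eta)\quad\text{for all }d\in\mathcal D. \tag{7}$$

A **path** is a finite sequence $u^0,u^1,\dots$ in $\mathcal X$ with each increment in some $V_j$. Its length is $\sum_t\|u^t-u^{t-1}\|$. It **blocks** $d$ if $d\notin T(u^t)$ for some $t$.

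**Definition 2.5 (Geometric Constants)** *Numbers $B,N,H,\Lambda\ge1$ are geometric constants if the following hold. For all $x,x'\in\mathcal X$ there is a splitting $x'-x=\sum_{d\in\mathcal D}\tau_dd$, with $\tau_d\ge0$, such that*

- *(a) $x+B^{-1}\sum_d\tau'_dd\in\mathcal X$ whenever $0\le\tau'_d\le\tau_d$ for all $d$;*
- *(b) $\sum_d\tau_d\le N\|x'-x\|$;*
- *(c) for every path of length $S$ starting at $x$, the $\tau_d$ of the blocked directions sum to at most $HS$.*

*In addition,*

- *(d) every vector has, at every level $\eta$, a truncation $a$ with $|a^\top d|\le\Lambda\eta$ for all $d\in\mathcal D$.*

**Theorem 2.6 (Uniform Geometry)** *Under Assumption 2.2, geometric constants exist and can be chosen to depend only on $\mathcal D$.*

The gradient of $f$ is constant on $\mathcal X^*$ (see Section 5). From now on $c$ denotes this gradient, unless an arbitrary vector is being truncated.

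**Theorem 2.7 (Global Linear Convergence)** *Let Assumptions 2.1 and 2.2 hold, and set*

$$L=\max(\rho+\beta,\gamma,\mu),\qquad K=\left\lceil\frac{16mL}{\gamma}\Big(BN^2\,\frac L\mu+18H^2\Lambda^2\Big)\right\rceil. \tag{8}$$

*Every cyclic decomposition method satisfies, for all $r\ge0$ and $k=\lfloor r/K\rfloor$,*

$$\|x^r-\bar x^r\|\le2\sqrt{BM/\mu}\;2^{-k}, \tag{9}$$

$$f(x^r)-f^*\le\max\Big\{M\,4^{-k},\ \|c\|\sqrt{M/(8L)}\;2^{-k}\Big\}. \tag{10}$$

*The iterates converge to some $x^\infty\in\mathcal X^*$, and $\|x^r-x^\infty\|\le2K\sqrt{mM/\gamma}\;2^{-k}$.*

The next result shows that Assumption 2.2, the second term of (10), and the constant $\Lambda$ are all needed.

**Theorem 2.8 (Limits)** *The following hold for exact minimization along the subspaces.*

1. *If Assumption 2.2 fails, there is a quadratic $f$ with identity Hessian for which the method has a non-optimal fixed point.*
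2. *There are a strongly convex quadratic in six variables, a box with one equality, and a fixed order of the fifteen pairs with this property: for every $k$, some start with $0<f(x^0)-f^*\le1$ gives $f(x^k)-f^*>\frac12(f(x^0)-f^*)$.*
3. *With four lines in the plane, the rate can be arbitrarily close to one while $f$, $\mathcal X$, $m$, $\beta$, $\gamma$, $B$, $N$, and $H$ stay fixed.*

By part 2 and Theorem 2.8 of Wang and Lin (2014), no fixed number of sweeps on that example forms a feasible descent step with constants independent of the start.

## 3. Examples: Cyclic Methods with Coupled Variables

### 3.1 Cyclic SMO for Dual SVM Problems with a Bias Term

In Sections 3.1 and 3.2, $\mathcal D=\{(e_i-e_j)/\sqrt2\mid i\ne j\}$ and each sweep visits each pair once, so $m=l(l-1)/2$.

**Lemma 3.1** *Let $\mathcal X$ be the intersection of a box with a hyperplane on which $\sum_ix_i$ is constant. Then Assumption 2.2 holds, and we may take $B=1$, $N=\sqrt{l/2}$, $H=2$, and $\Lambda=l-1$.*

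**Proof** Matching increases with decreases gives $x'-x=\sum\varphi_{ij}(e_i-e_j)$, where $\varphi_{ij}\ge0$ and $\varphi_{ij}>0$ only if $x'_i>x_i$ and $x'_j<x_j$. Every partial move keeps each coordinate between its values at $x$ and $x'$. This proves (a) and Assumption 2.2. The coefficients $\tau=\sqrt2\varphi$ sum to $\|x'-x\|_1/\sqrt2$, which proves (b).

A path blocks $e_i-e_j$ only if it meets the upper bound of coordinate $i$ or the lower bound of coordinate $j$. Suppose that $x'_i>x_i$ and the path meets the upper bound of $i$. Then $\sum_j\varphi_{ij}=x_i'-x_i$ is at most the total movement of coordinate $i$. The same holds for decreasing coordinates and lower bounds. All coordinates together move by $\sqrt2S$, so (c) holds with $H=2$.

For (d), sort the entries of the given vector and replace each consecutive gap by its minimum with $\sqrt2\eta$. A difference $\Delta\ge0$ between two entries becomes a number between $\min(\Delta,\sqrt2\eta)$ and $\min(\Delta,(l-1)\sqrt2\eta)$. ∎

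Consider (3) with $\max_i\|z_i\|=1$. For a kernel SVM, the $z_i$ are the columns of a square root of the kernel matrix. Cyclic SMO minimizes exactly over each pair and stays put if $f$ is constant along the pair.

Let $\rho\ge1$ be the largest eigenvalue of the kernel matrix. Let $\gamma$ be the minimum of the following numbers: $1$; the values $\|z_i-z_j\|^2/4$ with $z_i\ne z_j$; and $1/C$, if some instance occurs with both labels.

**Corollary 3.2** *Let $\mu\in(0,\rho]$ be a growth constant of (3) for $M=Cl$, and let $0<\epsilon<1$. Started at zero, with any orders of the pairs, cyclic SMO attains $f(x^r)-f^*\le\epsilon$ within*

$$O\left(\Big(\frac{l^3\rho^2}{\gamma\mu}+\frac{l^4\rho}{\gamma}\Big)\log\frac{(C+1)l}{\epsilon}\right)$$

*sweeps. One may always take $1/\mu=\max\{1,\theta^2(1+5Cl)\}$, with $\theta$ as in Lemma A.2. If the kernel matrix is positive definite with condition number $\kappa$, the factor before the logarithm can be taken as $O(l^3\kappa^2+l^4\kappa)$.*

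**Proof** Exact steps satisfy (4) with $\beta=0$. The curvature along the unit direction of a pair is $\|z_i-z_j\|^2/2$, which gives (5) when $z_i\ne z_j$. If $z_i=z_j$ and $y_i=y_j$, the step is zero. If $z_i=z_j$ and $y_i\ne y_j$, the slope has size $\sqrt2$ and the step has length at most $\sqrt2C$, which gives (5) with $1/C$.

Put $w^*=\sum_ix_i^*z_i$ for a solution $x^*$. From $0\ge f^*\ge\|w^*\|^2/2-Cl$ we obtain

$$f(0)-f^*\le Cl,\qquad \|w^*\|^2\le2Cl,\qquad \|c\|\le\sqrt{2\rho Cl}+\sqrt l .$$

Since $L=\rho$, the right side of (10) is at most $(C+1)l\,2^{-k}$. Now apply Lemma 3.1 and Lemma A.2. In the positive definite case, take $\mu$ to be the least eigenvalue, so that $\gamma\ge\mu/2$. ∎

Lemma 3.1 also covers, after sign changes, the feasible sets of one-class SVM and of support vector regression with a bias.

### 3.2 Pairwise Exchanges on Base Polytopes

Polynomial constants persist with exponentially many constraints. Let $F$ be a finite submodular function on subsets of $[l]=\{1,\dots,l\}$ with $F(\emptyset)=0$. Write $x(I)=\sum_{i\in I}x_i$, and let

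$$\mathcal X=\{x\mid x(I)\le F(I)\text{ for all }I,\ \ x([l])=F([l])\}.$$

**Corollary 3.3** *On this polytope, under Assumption 2.1, line steps over all pairs satisfy Theorem 2.7 with $K=O(l^8L^2/(\gamma\mu))$.*

**Proof** We use exchange capacities (Fujishige, 2005). Fix $x,x'\in\mathcal X$. The slack $s(I)=F(I)-x(I)$ is nonnegative and submodular, so it is subadditive under both unions and intersections.

Let $I_{ij}$ minimize $s$ among the sets containing $i$ but not $j$. Then $s(I_{ij})$ is the largest feasible multiple of $e_i-e_j$ at $x$. Every nonempty proper $I$ equals $\bigcup_{i\in I}\bigcap_{j\notin I}I_{ij}$, so

$$(x'-x)(I)\le s(I)\le\sum_{i\in I,\,j\notin I}s(I_{ij}).$$

By the max-flow min-cut theorem, $x'-x=\sum\varphi_{ij}(e_i-e_j)$ with $0\le\varphi_{ij}\le s(I_{ij})$. Averaging the individually feasible moves gives (a) with $B=l^2$, and hence Assumption 2.2. After cycles are removed from the flow, $\sum\varphi_{ij}\le l\|x'-x\|_1/2$, so $N=l^{3/2}$ is valid.

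If $e_i-e_j\notin T(u^t)$, some set $I$ containing $i$ but not $j$ is tight at $u^t$. Then $\varphi_{ij}\le s(I)=(u^t-x)(I)\le S/\sqrt2$, so $H=l^2$ is valid. Finally, $\Lambda=l-1$ as before. ∎

### 3.3 Nonseparable Polyhedral Regularizers

Let $h(x)=\max_k(a_k^\top x+b_k)$ be a maximum of finitely many affine functions, and write $h'(x;v)$ for its directional derivative.

**Corollary 3.4** *Suppose that $g$ is strongly convex with Lipschitz gradient and that $g(Ex)+h(x)$ has a minimizer. Let $d_1,\dots,d_p$ satisfy $Ed_j\neq0$. Assume that for all $x,v$ there are real $\tau_j$ with*

$$v=\sum_j\tau_jd_j,\qquad h'(x;v)=\sum_jh'(x;\tau_jd_j). \tag{11}$$

*Then cyclic exact minimization along the $d_j$ converges R-linearly to a minimizer from every start.*

**Proof** Minimize $g(Ex)+\zeta$ over $\{(x,\zeta)\mid\zeta\ge h(x)\}$, which is a problem of the form (2). Use the lines spanned by $(0,1)$ and by all $(d_j,a_k^\top d_j)$. At a boundary point the cone of feasible directions is the epigraph of $h'(x;\cdot)$, so (11) gives Assumption 2.2 there. At interior points it holds because these lines span the space.

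A minimization along $d_j$ follows the graph of $h$ through a bounded number of segments. Each segment is an exact minimization along one lifted line, and $Ed_j\ne0$ gives (5). At the final point, exact steps along the vertical line and along all lines over $d_j$ have length zero. Adding these zero steps turns each cycle into a sweep of bounded length, so Theorem 2.7 applies. ∎

Coordinate descent can stop at a non-optimal point for the fused lasso penalty $\lambda_1\sum|x_i|+\lambda_2\sum|x_{i+1}-x_i|$ (Friedman et al., 2007). The indicator vectors of intervals do satisfy (11) for this penalty. Indeed, the level sets of $v$ split it into signed interval indicators with no cancellation in any $v_i$ or $v_{i+1}-v_i$. Cycling over the intervals therefore converges linearly, provided that $E$ annihilates none of their indicators.

### 3.4 Limits of the Convergence Rate

**Proof of Theorem 2.8**

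*Part 1.* Suppose that the polyhedral cone $\sum_j(T(u)\cap V_j)$ omits some $v\in T(u)$. Choose $b$ that is nonnegative on this cone and has $b^\top v<0$. For $f(x)=\|x-u\|^2/2+b^\top x$, the point $u$ is the unique minimizer along every $V_j$, but it is not optimal.

*Part 2.* Let $x_1,x_2,x_3\in[0,1]$, $x_4,x_5,x_6\in[-1,1]$, and $\sum_ix_i=0$. Define

$$w=(x_3-x_1)(2,-1)+x_4(1,0)+x_5(-1,1),$$

$$f(x)=\tfrac12\|w\|^2+\sum_{i\le3}\big(x_i+\tfrac12x_i^2\big)+\tfrac12\Big(\sum_ix_i\Big)^2 .$$

This function is strongly convex, and $f^*=f(0)=0$. Let $G_i$ stand for the three pairs $(i,4),(i,5),(i,6)$. Use the order

$$(4,6),\ G_2,\ (1,2),\ G_3,\ (2,3),\ G_1,\ (5,6),\ (3,1),\ (4,5).$$

Fix $k$, start from $x^0=(\epsilon^2,0,0,\epsilon,\epsilon,-2\epsilon-\epsilon^2)$, and let $\epsilon\downarrow0$. We show by induction over the steps of the first $k$ sweeps that $x=O(\epsilon)$, that one of $x_1,x_2,x_3$ equals $\epsilon^2$, and that the other two vanish.

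The bounds on $x_4,x_5,x_6$ are inactive. The pairs $(4,6)$, $(5,6)$, and $(4,5)$ therefore project $w$ onto the lines spanned by $(0,1)$, $(1,1)$, and $(1,2)$, respectively. Moving the mass $\epsilon^2$ changes $w$ by only $O(\epsilon^2)$. Thus in sweep $r=0,1,\dots$, with $\delta=(3/5)^r\epsilon$, these three pairs produce

$$w=\delta(0,1),\qquad w=\tfrac\delta2(1,1),\qquad w=\tfrac{3\delta}{10}(1,2),$$

up to errors $O(\epsilon^2)$.

When $(i,j)=(1,2)$, $(2,3)$, or $(3,1)$ is visited, it follows that $\nabla_if-\nabla_jf=\delta+O(\epsilon^2)>0$ on the whole feasible segment. So the entire mass passes from $i$ to $j$. Each group $G_i$ is then visited while $x_i=0$. It makes no move, because $\nabla_if=1+O(\epsilon)$ while $\nabla_jf=O(\epsilon)$ for $j\ge4$. This completes the induction.

Hence $f(x^k)\ge\epsilon^2$, whereas $f(x^0)=\frac32\epsilon^2+O(\epsilon^3)$.

*Part 3.* Take $\mathcal X=\mathbb R^2_+$ and $f(x)=x_1+x_2+\|x\|^2/2$. For $0<\delta<1$, visit the lines spanned by

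$$(0,1),\quad(-1,1-\delta),\quad(1,0),\quad(1-\delta,-1).$$

Start from $(\epsilon,0)$ with $0<\epsilon\le\delta$. The first and third steps are zero. Along the second and fourth vectors, the slope on the feasible segment is at most $-\delta+(1-\delta)^2\epsilon<0$, so these steps run to the boundary. The sweep ends at $((1-\delta)^2\epsilon,0)$.

Here $\beta=0$ and $\gamma=1/2$. Splitting along the coordinate directions gives $B=1$ and $N=H=\sqrt2$ for every $\delta$. ∎

## 4. Proof of the Uniform Geometric Bounds

Call a polyhedron **adapted** if each of its cones of feasible directions is generated by a subset of $\mathcal D$. Assumption 2.2 makes $\mathcal X$ adapted. For a polyhedron $P$ containing the origin, define the Minkowski sum

$$Z(P)=\sum_{d\in\mathcal D}(P\cap\mathbb R_+d).$$

This set is convex and contains the origin. Moreover,

$$Z(\lambda P)=\lambda Z(P)\ \ (\lambda>0),\qquad Z(P)+Z(Q)\subseteq Z(P+Q). \tag{12}$$

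The main task is to compare $P$ with $Z(P)$ uniformly, even when $P$ has very short edges or the origin is very close to a facet.

**Lemma 4.1** *There is $B_0\ge1$, depending only on $\mathcal D$, such that $P\subseteq B_0Z(P)$ for every adapted polyhedron $P$ containing the origin.*

**Proof**

*One polyhedron with a vertex.* By Lemma A.3, the edges of $P$ are parallel to members of $\mathcal D$. Let $R$ be the recession cone of $P$. Lemma A.4, applied to $P=R+P$, shows that $R$ is generated by members of $\mathcal D$. Hence $Z(P)+R\subseteq Z(P)$.

Each vertex of $P$ is a feasible direction at the origin, so it belongs to some multiple of $Z(P)$. Since $P$ is the convex hull of its vertices plus $R$, we get $P\subseteq B_PZ(P)$ for some finite $B_P$.

*All polyhedra with a vertex.* Describe each cone generated by a subset of $\mathcal D$ by finitely many homogeneous inequalities, and collect all their rows in one matrix. The polyhedron $P$ is the intersection of its feasible cones at the vertices, each translated to its vertex. Therefore

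$$P=P(\sigma):=\{x\mid Gx\le\sigma\}$$

for a row submatrix $G$ of this matrix and some $\sigma\ge0$.

Let $\mathcal J$ be the family of row sets $J$ for which $G_J$ is square and invertible and $G_J^{-1}\sigma_J\in P$. Consider the polyhedral cone

$$\{\sigma'\ge0\mid G_J^{-1}\sigma'_J\in P(\sigma')\text{ for all }J\in\mathcal J\}.$$

It depends only on $(G,\mathcal J)$, for which there are finitely many choices. For each choice, fix a finite generating set that includes zero. Write $\sigma=\sum_k\lambda_k\sigma^k$ in these generators, with all $\lambda_k>0$. Then

$$P=\sum_k\lambda_kP(\sigma^k). \tag{13}$$

Adding inequalities shows that the right side lies in $P$. Conversely, the right side is convex, has recession cone $R$, and contains each vertex $G_J^{-1}\sigma_J=\sum_k\lambda_kG_J^{-1}\sigma^k_J$.

Each $P(\sigma^k)$ in (13) contains the origin and is adapted, by Lemmas A.4 and A.3. These polyhedra belong to a finite list determined by $\mathcal D$. Let $B_0$ be the largest constant from the first part among the adapted members of the list. Then (12) and (13) give

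$$P\subseteq B_0\sum_k\lambda_kZ(P(\sigma^k))\subseteq B_0Z(P).$$

*Polyhedra without a vertex.* Let $W$ be the lineality space of $P$. It is the smallest face of the feasible cone at a point of a minimal face of $P$, so it is generated by members of $\mathcal D$. Thus there are finitely many possible $W$, and $Z(P)+W\subseteq Z(P)$.

Let $\pi$ be the projection onto $W^\perp$. Then $\pi P$ has a vertex and is adapted to the normalized nonzero vectors of $\pi\mathcal D$. Also, $\tau\pi d\in\pi P$ if and only if $\tau d\in P$. The previous case therefore gives $P\subseteq B_0Z(P)+W\subseteq B_0Z(P)$, with $B_0$ determined by $\mathcal D$ and $W$. Take the maximum over $W$. ∎

**Proof of Theorem 2.6** Lemma 4.1 with $P=\mathcal X-x$ gives $x'-x=\sum_d\hat\tau_dd$, where $\hat\tau_d\ge0$ and $x+\hat\tau_dd/B_0\in\mathcal X$. Apply Hoffman's bound (Lemma A.1) at the point $\tau=0$ to the system

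$$\sum_d\tau_dd=x'-x,\qquad0\le\tau\le\hat\tau .$$

Its matrix depends only on $\mathcal D$, and only the equations are violated. We obtain a solution satisfying (b). Averaging the points $x+\tau'_dd/B_0$ proves (a) with $B=|\mathcal D|B_0$.

Let $\delta>0$ be the least positive distance from a member of $\mathcal D$ to a cone generated by a subset of $\mathcal D$. Suppose that $d\notin T(u^t)$. Since $x+\tau_dd/B_0-u^t\in T(u^t)$,

$$\delta\tau_d/B_0\le\operatorname{dist}\big(\tau_dd/B_0,\,T(u^t)\big)\le\|x-u^t\|\le S.$$

This proves (c) with $H=|\mathcal D|B_0/\delta$.

Finally, (6) is a system of linear inequalities in $a$ whose matrix depends only on $\mathcal D$. It is solved by $a=c$, and $a=0$ violates each inequality by at most $\eta$. Hoffman's bound gives (d). ∎

## 5. Proof of Theorem 2.7

We first define the truncated objective. We then show that it inherits quadratic growth and the step conditions, and that every sweep reduces it substantially until the next scale is reached.

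Fix $x^*\in\mathcal X^*$, put $c=\nabla f(x^*)$, and let

$$q(x)=f(x)-f^*-c^\top(x-x^*)\ge0 .$$

On $\mathcal X$ we also have $c^\top(x-x^*)\ge0$. Both quantities therefore vanish on $\mathcal X^*$, and so does $\nabla q=\nabla f-c$. Thus $c$ and $q$ do not depend on the choice of $x^*$.

Any nonnegative function $\chi$ on $\mathbb R^l$ with $L$-Lipschitz gradient satisfies

$$\|\nabla\chi(x)\|^2\le2L\chi(x), \tag{14}$$

as one sees by evaluating it at $x-\nabla\chi(x)/L$.

For a truncation $a$ of $c$ at level $\eta$, define the convex function

$$\Phi(x)=q(x)+a^\top(x-x^*).$$

**Lemma 5.1 (Comparison)** *The function $\Phi$ does not depend on the choice of $x^*$, and on $\mathcal X$,*

$$q\le\Phi\le f-f^*\le\max(1,\|c\|/\eta)\,\Phi . \tag{15}$$

*If $a'$ is a truncation of $a$ at level $\eta'\le\eta$, then $a'$ is a truncation of $c$ at level $\eta'$, and its function $\Phi'$ satisfies $\Phi'\le\Phi$ on $\mathcal X$.*

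**Proof** For $x\in\mathcal X$, the vector $x-x^*$ is a nonnegative combination of directions $d\in\mathcal D\cap T(x^*)$. Each has $c^\top d\ge0$, so (6) and (7) give

$$0\le a^\top d\le c^\top d\le\max(1,\|c\|/\eta)\,a^\top d.$$

Summing proves (15) and shows that $a^\top(x-x^*)=0$ on $\mathcal X^*$. The statement about $a'$ follows from (6). For the same directions, (7) gives $a'^\top d\le a^\top d$, so $\Phi'\le\Phi$. ∎

Call $x\in\mathcal X$ **admissible** if $\Phi(x)\le\min\{M,\eta^2/(8L)\}$. By (14) and (15),

$$\|\nabla q(x)\|\le\eta/2\quad\text{for admissible }x. \tag{16}$$

**Lemma 5.2 (Growth)** *If $x$ is admissible, then $\|x-\bar x\|\le2\sqrt{B\Phi(x)/\mu}$.*

**Proof** Take the splitting $x-\bar x=\sum\tau_dd$ of Definition 2.5, based at $\bar x$. By (a), every direction with $\tau_d>0$ is feasible at $\bar x$, so it has $c^\top d\ge0$ and $a^\top d\ge0$.

Let $v$ be the sum of the terms with $c^\top d>\eta$, and let $\omega\ge\|v\|$ be the sum of their coefficients. Then

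$$\eta\omega\le a^\top v\le a^\top(x-\bar x)\le\Phi(x).$$

Hence $\omega\le\eta/(8L)$ and $\omega\le\sqrt{\Phi(x)/(8L)}$. Smoothness and (16) give

$$\Phi(x-v)\le\Phi(x)+\tfrac12\eta\omega-\eta\omega+\tfrac12L\omega^2\le\Phi(x).$$

By (a), the point $x'=\bar x+(x-v-\bar x)/B$ is feasible. The directions remaining in $x'-\bar x$ have $0\le c^\top d\le\eta$, and hence $a^\top d=c^\top d$. Using convexity and $\Phi(\bar x)=0$, we get

$$f(x')-f^*=\Phi(x')\le\Phi(x)/B\le M .$$

Assumption 2.1 now gives $\operatorname{dist}(x',\mathcal X^*)\le\sqrt{2\Phi(x)/(B\mu)}$.

The point $\bar x+(x-\bar x)/B$ is within $\omega/B$ of $x'$, and its distance from $\mathcal X^*$ is exactly $\|x-\bar x\|/B$. Since $\mu\le L$ and $B\ge1$,

$$\|x-\bar x\|\le\omega+\sqrt{2B\Phi(x)/\mu}\le2\sqrt{B\Phi(x)/\mu}.\qquad∎$$

The next lemma is the central one: a step computed for $f$ also satisfies the step conditions for $\Phi$.

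**Lemma 5.3 (Transfer of Steps)** *Suppose that a step along $V=V_j$ takes an admissible point $u$ to $u^+$. Then*

$$\Phi(u)-\Phi(u^+)\ge\gamma\|u^+-u\|^2, \tag{17}$$

$$\nabla\Phi(u^+)^\top d\ge-\beta\|u^+-u\|\quad\text{for all }d\in\mathcal D\cap V\cap T(u^+). \tag{18}$$

**Proof**

*Inequality (17) for a line step.* Write $u^+=u+\tau d$ with $d\in\mathcal D$ and $\tau\ge0$. If $c^\top d\ge-\eta$, then $a^\top d\le c^\top d$ by (7). So $\Phi$ falls at least as much as $f$, and (5) applies.

Otherwise $a^\top d\le-\eta$, and Lemma 5.1 gives

$$0\le a^\top(u^+-x^*)\le\Phi(u)-\tau\eta .$$

Thus $\eta\ge8L\tau$. By (16),

$$\Phi(u)-\Phi(u^+)\ge\tau\eta-\tfrac12\tau\eta-\tfrac12L\tau^2\ge\tfrac72L\tau^2\ge\gamma\tau^2 .$$

*Inequality (17) for a block step.* Let $\tilde u$ minimize $\Phi+\psi$ on $(u+V)\cap\mathcal X$. This function differs from $f+\psi$ by an affine function, so strong convexity gives

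$$\Phi(\tilde u)+\psi(\tilde u)+\gamma\|\tilde u-u\|^2\le\Phi(u). \tag{19}$$

It suffices to prove $\tilde u=u^+$. Put $e=\nabla(q+\psi)(\tilde u)$. By (14), (15), and (19), $\|e\|\le\eta/2$.

For $d\in\mathcal D\cap V\cap T(\tilde u)$, optimality gives $(a+e)^\top d\ge0$, so $a^\top d>-\eta$. Then (7) forces $c^\top d\ge a^\top d$, and

$$\nabla(f+\psi)(\tilde u)^\top d=(c+e)^\top d\ge0 .$$

These directions generate $V\cap T(\tilde u)$. Hence $\tilde u$ also minimizes $f+\psi$ on $(u+V)\cap\mathcal X$, and uniqueness gives $\tilde u=u^+$.

*Inequality (18).* By (17), $u^+$ is admissible. From (6) and (16),

$$\nabla\Phi(u^+)^\top d\ge\min\{\nabla f(u^+)^\top d,\ \eta/2\}.$$

Now apply (4). ∎

**Lemma 5.4 (One Sweep)** *Suppose that $|a^\top d|\le\Lambda\eta$ on $\mathcal D$. If a sweep takes an admissible point $x$ to $x^+$ along a path of length $S$, then*

$$\Phi(x)-\Phi(x^+)\ge\frac\gamma mS^2,\qquad \Phi(x)\le\Big(2LN\sqrt{B\Phi(x)/\mu}+\tfrac32H\Lambda\eta\Big)S. \tag{20}$$

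**Proof** By (17), all points of the sweep are admissible. Summing (17) and using the Cauchy–Schwarz inequality proves the first bound.

For the second, take the splitting $\bar x-x=\sum\tau_dd$ based at $x$. Convexity gives

$$\Phi(x)\le\sum_d\tau_d\big(-\nabla\Phi(x)^\top d\big).$$

If the sweep does not block $d$, apply (18) at a step whose subspace contains $d$. That step ends within distance $S$ of $x$, so $-\nabla\Phi(x)^\top d\le(\rho+\beta)S\le LS$.

If the sweep blocks $d$, use $-\nabla\Phi(x)^\top d\le\eta/2+\Lambda\eta\le\frac32\Lambda\eta$.

Properties (b) and (c) now yield

$$\Phi(x)\le LNS\|x-\bar x\|+\tfrac32H\Lambda\eta S,$$

and Lemma 5.2 finishes the proof. ∎

Without truncation, the last term would be of order $\|c\|S$, and the argument would give only a sublinear rate. Truncation lets its coefficient shrink with the error.

**Proof of Theorem 2.7** Set $M_k=4^{-k}M$ and $\eta_k=\sqrt{8LM_k}$. Starting from $a_{-1}=c$, use (d) to choose a truncation $a_k$ of $a_{k-1}$ at level $\eta_k$. By Lemma 5.1, each $a_k$ is a truncation of $c$, and the corresponding functions satisfy

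$$f-f^*\ge\Phi_0\ge\Phi_1\ge\cdots\quad\text{on }\mathcal X.$$

A feasible point is admissible for $\Phi_k$ exactly when $\Phi_k\le M_k$ there. We claim that

$$\Phi_k(x^r)\le M_k\quad\text{for all }r\ge kK. \tag{21}$$

By (17), it suffices to check $r=kK$. The case $k=0$ follows from $f(x^0)-f^*\le M$.

Assume (21) for $k$, and consider $r\ge kK$ with $\Phi_k(x^r)>M_k/4$. Then $\eta_k^2\le32L\Phi_k(x^r)$. Squaring the second bound of (20) gives

$$\Phi_k(x^r)\le\big(8L^2N^2B/\mu+144LH^2\Lambda^2\big)S^2\le\frac{K\gamma}{2m}S^2 .$$

By the first bound of (20),

$$\Phi_k(x^{r+1})\le(1-2/K)\,\Phi_k(x^r).$$

Since $(1-2/K)^K<1/4$ and $\Phi_k$ does not increase, $\Phi_k(x^{(k+1)K})\le M_{k+1}$. Together with $\Phi_{k+1}\le\Phi_k$, this proves (21) for $k+1$.

Now (9) follows from (21) and Lemma 5.2, and (10) follows from (21) and (15). Finally, (20) gives

$$\|x^{r+1}-x^r\|\le\sqrt{mM/\gamma}\;2^{-\lfloor r/K\rfloor}.$$

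Summing the tail proves convergence with the stated bound. The limit is optimal by (9). ∎

## 6. Discussions and Conclusions

For smooth convex objectives with quadratic growth on a polyhedron, a family of subspaces behaves in one of two ways. Either it has a non-optimal fixed point for some objective, or every cyclic decomposition method based on it converges globally and R-linearly for all of them. Pair updates for the SVM dual with a bias are of the second kind, even though pair updates need not contract the optimality gap uniformly.

The powers of $l$ in Corollaries 3.2 and 3.3 are upper bounds, and we do not claim that they are sharp. For general direction sets, Theorem 2.6 gives no explicit estimate of the constants. Exact minimization over blocks of dimension above one on which $f$ is not strongly convex is covered only after a proximal term is added. Also, a sweep of cyclic SMO visits all pairs, so our bounds do not show that it is faster than greedy selection. Since every pair is an edge direction of the simplex, a general method that uses fewer pairs per sweep must vary its set of pairs.

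## Appendix A. Facts on Polyhedra

**Lemma A.1 (Hoffman, 1952)** *For matrices $G$ and $G'$ there is $\theta<\infty$ with the following property. Whenever $P=\{x\mid Gx\le\sigma,\ G'x=\sigma'\}$ is nonempty, every $x$ satisfies*

$$\operatorname{dist}(x,P)^2\le\theta^2\big(\|(Gx-\sigma)_+\|^2+\|G'x-\sigma'\|^2\big).$$

The next lemma is the growth form of the bound of Wang and Lin (2014); see also Necoara et al. (2019).

**Lemma A.2** *Let $f$ have the form (2), where $g$ is $\sigma_g$-strongly convex with Lipschitz gradient. Let $x^*\in\mathcal X^*$, and let $\theta$ be the constant of Lemma A.1 for $G=A$ and $G'=\binom{E}{b^\top}$. Then the growth inequality of Assumption 2.1 holds with*

$$\frac1\mu=\theta^2\Big(\frac{1+2\|\nabla g(Ex^*)\|^2}{\sigma_g}+M\Big).$$

**Proof** Let $x\in\mathcal X$, $v=x-x^*$, and $\Delta=f(x)-f^*\le M$. Then $\Delta\ge c^\top v+\frac{\sigma_g}2\|Ev\|^2$, and both terms are nonnegative. Since $b^\top v=c^\top v-\nabla g(Ex^*)^\top Ev$,

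$$\|Ev\|^2+(b^\top v)^2\le\big(1+2\|\nabla g(Ex^*)\|^2\big)\frac{2\Delta}{\sigma_g}+2M\Delta.$$

Every feasible point with the same values of $Ex$ and $b^\top x$ as $x^*$ is optimal. Apply Lemma A.1 to the set of these points. ∎

**Lemma A.3** *Let $P$ be a polyhedron with a vertex, and let $\mathcal U$ be a union of subspaces. Every cone of feasible directions of $P$ is generated by vectors of $\mathcal U$ if and only if every edge direction of $P$ lies in $\mathcal U$.*

**Proof** Every edge contains a vertex, and the edges at a vertex give the extreme rays of its feasible cone. This proves necessity.

For sufficiency, let $x,x'\in P$, and let $v$ be a vertex of the smallest face containing $x$. Write $x'-x=(x'-v)-(x-v)$. The vector $x'-v$ is a nonnegative combination of edge directions at $v$. These are feasible at $x$, because every constraint active at $x$ is active at $v$. The vector $x-v$ is a combination of edge directions of the face, and both signs of these are feasible at $x$. ∎

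**Lemma A.4** *Let $Q$ and $Q'$ be polyhedra with vertices and with the same recession cone. Then every edge of $Q$ is parallel to an edge of $Q+Q'$.*

**Proof** Let the ambient dimension be $n$. The linear functionals whose maximizers over $Q$ form a given edge make up a set of dimension $n-1$. Each also attains its maximum on $Q'$, so its maximizing face in $Q+Q'$ contains a translate of the edge.

The functionals that are constant on a face of dimension at least two lie in a subspace of dimension at most $n-2$. There are finitely many faces, so some functional in our set avoids all these subspaces. Its maximizing face in $Q+Q'$ is the required edge. ∎
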